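# On Wrapper Feature Selection: Learning from $f^{2/3}$ Examples by Holding Out Almost All of Them

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard wrapper trains a learner on every subset of $f$ features and keeps the subset with the smallest hold-out error. Ng (1998) bounded its sample complexity by $O(f)$ and conjectured that $f^\alpha$, for some $\alpha\le1$, would describe many learners. We ask how $\alpha$ depends on the way the data are split, and answer this for minimum-norm least squares with Gaussian features. A fixed hold-out fraction gives $\alpha=1$, but the best fraction gives $\alpha=2/3$. Averaging over $B$ splits with disjoint training sets gives $\alpha=2/(2+\lceil B\rho\rceil)$, where $\rho$ is the proportion of label variance explained by the target and $B\rho$ is not an integer. We also find the exact asymptotic error, including its constant, when there is one split or the signal is strong. With $r$ relevant features, this error is smallest when the learner is trained on just $r+1$ examples.

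## 1 Introduction

In the wrapper model [John et al., 1994], a feature set is judged by running a learner on it and testing the result on held-out data. Since $2^f$ hypotheses compete on the same data, the winner may owe its score to chance. [Ng, 1998] analyzed the exhaustive version of this procedure, STANDARD-WRAP, for classification. He obtained a sample complexity bound linear in $f$, conjectured that a power $f^\alpha$ would be a better model for many learners, and observed experimentally that holding out more data can help.

This suggests a question: Can the split change the exponent? And if it can, what is a second split worth?

Existing theory gives little reason to expect an effect. Oracle inequalities for cross-validation charge the logarithm of the number of candidates [van der Vaart et al., 2006], which is of order $f$ however we split. In density estimation, [Arlot and Lerasle, 2016] find that the number of folds changes the relevant variances by a bounded factor. Small training sets were advocated by [Shao, 1993] for identifying the true model in fixed dimension. The high-dimensional extension in [Feng and Yu, 2019] requires the number of candidates to be subexponential in the sample size, as does the analysis of generalized cross-validation in [Leeb, 2008]. Minimum-norm least squares is well understood when its features are chosen independently of the data [Belkin et al., 2020, Hastie et al., 2022]. We know of no earlier guarantee for the unrestricted wrapper around it when features far outnumber examples.

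We show that the split does change the exponent. With $m$ examples and $B$ disjoint training sets of size $n$, the wrapper's performance is governed by
$$\tau=\frac fm\left(\frac nm\right)^{q/2},\qquad q=\lceil B\rho\rceil. \tag{1}$$
For one split with hold-out fraction $\gamma$, this says that the effective number of features is $f\sqrt{1-\gamma}$.

Informally, the reason is as follows. Overfitting the hold-out set takes about $m$ features. Least squares on $m$ typical features and $n\ll m$ examples predicts almost zero. To predict anything else, the chosen training columns must lie within about $\sqrt{n/m}$ of a common hyperplane, and only a $\sqrt{n/m}$ fraction of the features do. This price is paid once for each split that is overfitted. However, the search need not overfit every split. With labels of unit variance, fitting $j$ splits perfectly and predicting zero on the rest scores $1-j/B$. This beats the target's score of $1-\rho$ as soon as $j>B\rho$.

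Our lower bound builds on the idea of collecting features that correlate with the labels by chance [Freedman, 1983, Dwork et al., 2015]. The added difficulty is that the learner must be induced to weight them suitably. Our other tools are standard Gaussian matrix estimates and the relative deviation bound of Vapnik and Chervonenkis.

## 2 Preliminaries

### 2.1 Feature selection

We observe an $m\times f$ matrix $X$ with independent $N(0,1)$ entries, and labels $y=X\beta+\xi$, where $\xi\sim N(0,\sigma^2I)$ is independent of $X$. The support $F^*$ of $\beta$ consists of $r$ *relevant* features. We scale the labels to have unit variance, so that
$$\|\beta\|^2=\rho\in(0,1),\qquad \sigma^2=1-\rho.$$
The nonzero coefficients stay fixed as irrelevant features are added. A hypothesis $w\in\mathbb R^f$ has generalization error $\sigma^2+\|w-\beta\|^2$.

### 2.2 The wrapper model

Fix $B\ge1$. Take disjoint training sets $I_1,\dots,I_B$ of size $n$, and let $I_0$ contain the remaining $v=m-Bn\ge0$ examples. We assume throughout that $n\le3m/4$. A superscript $b$ selects the rows in $I_b$, a subscript $F$ selects the columns in $F$, and $x_j$ is the $j$-th column of $X$.

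The learner returns the minimizer of training error that has least Euclidean norm, $w_F^b=(X_F^b)^+y^b$, extended by zeros outside $F$. Each hypothesis is tested on all the examples it was not trained on:
$$\hat\varepsilon(F)=\frac1B\sum_{b=1}^B\frac1{m-n}\sum_{i\notin I_b}\big(y_i-(Xw_F^b)_i\big)^2 .$$
The wrapper returns any minimizer $\hat F$ of this score over all $2^f$ sets. For $B=1$ this is STANDARD-WRAP with squared loss. We measure performance by the excess error
$$\varepsilon(F)=\frac1B\sum_{b=1}^B\|w_F^b-\beta\|^2 .$$
We also consider the hypothesis $\hat w=X_{\hat F}^+y$ obtained by retraining on all the data.

Constants may depend on $B$ and $\beta$ unless called absolute. "With high probability" means with probability tending to one as $m\to\infty$.

### 2.3 Gaussian estimates

Let $G$ be an $a\times k$ standard Gaussian matrix. We use three facts.

- **(G1)** With probability at least $1-2e^{-t^2/2}$, all unit vectors $x$ satisfy $\big|\|Gx\|-\sqrt a\big|\le\sqrt k+t$ [Davidson and Szarek, 2001, Theorem II.13].
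- **(G2)** If $a\ge k$ and $x$ is a fixed unit vector, then $1/\big(x^T(G^TG)^{-1}x\big)\sim\chi^2_{a-k+1}$ [Muirhead, 1982, Theorem 3.2.12].
- **(G3)** $\Pr[\chi_d^2\le t]\le(et/d)^{d/2}$, by the Chernoff bound.

To measure how far a feature set can mislead us on $I_0$, define
$$D(F)=\sup_{\|x\|=1}\Big|\,\big\|[X^0_{F\cup F^*},\ \xi^0/\sigma]\,x\big\|-\sqrt v\,\Big| .$$
Every $w$ supported on $F$ then satisfies
$$\|y^0-X^0w\|\ge\big(\sqrt v-D(F)\big)\sqrt{\sigma^2+\|w-\beta\|^2}. \tag{2}$$
For fixed $F$, (G1) gives
$$\Pr[D(F)^2>M]\le2e^{(|F|+r+1)/2-M/4}. \tag{3}$$
Finally, let $\lambda_b(F)$ be the smallest eigenvalue of the $n\times n$ matrix $X_F^b(X_F^b)^T$. We always have
$$\lambda_b(F)\,\|w_F^b\|^2\le\|y^b\|^2. \tag{4}$$

## 3 Main Results

Let $q$ and $\tau$ be as in (1), and put $s=1+q/2$. Fix $\eta_0\in(0,1/10)$ with $\rho-5\eta_0>(q-1)/B$.

### Bound for performance below the threshold

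We first show that a small value of $\lambda_b(F)$ is very unlikely for a large set $F$.

**Lemma 1** *If $|F|=k\ge1$ and $\ell\ge n$, then $\Pr[\lambda_b(F)\le\ell]\le(C_0\ell/k)^{k/2}$, where $C_0=24e^2$.*

**Proof:** The claim is trivial for $k<2n$, so let $k\ge2n$. Put $K=X_F^b(X_F^b)^T$, and let $x$ be an independent uniform unit vector in $\mathbb R^n$. The sphere has a $1$-net of size at most $3^n$. Hence, with probability at least $3^{-n}$, the vector $x$ has inner product at least $1/2$ with the bottom eigenvector of $K$, in which case $x^TK^{-1}x\ge1/(4\lambda_b(F))$. By (G2) and (G3),
$$\Pr[\lambda_b(F)\le\ell]\le3^n\Pr[\chi^2_{k-n+1}\le4\ell]\le3^n\Big(\frac{8e\ell}k\Big)^{(k-n+1)/2}\le3^n\Big(\frac kn\Big)^{n/2}\Big(\frac{8e\ell}k\Big)^{k/2}.$$
Now use $3^n\le3^{k/2}$ and $(k/n)^{n/2}\le e^{k/2}$. $\square$

A competitive set needs this unlikely event to occur in $q$ independent training sets, and this limits its power to overfit.

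**Lemma 2** *Given $\delta\in(0,1)$ and $T>0$, there is a $C$ such that the following holds for all large $m$. If $Bn\le\eta_0m$ and $\tau\le T$, then with probability at least $1-\delta$, every $F$ with $\hat\varepsilon(F)\le\sigma^2+\eta_0$ satisfies $D(F)^2\le Cm\tau^{1/s}$.*

**Proof:** Put $A=4B/\delta$. With probability at least $1-\delta/2$, we have $\|y^0\|\ge(1-\eta_0)\sqrt m$ and $\|y^b\|^2\le An$ for all $b\ge1$. Suppose this happens.

Call split $b$ *active* for $F$ if $\|X^0w_F^b\|>\eta_0\sqrt m$. An inactive split has hold-out error at least $(1-2\eta_0)^2$. With fewer than $q$ active splits, we would have
$$\hat\varepsilon(F)\ge1-\frac{q-1}B-4\eta_0>\sigma^2+\eta_0 .$$
So each set under consideration has at least $q$ active splits. Since $\|X_F^0\|\le\sqrt m+D(F)$, inequality (4) shows that an active split satisfies
$$\lambda_b(F)\le2A\eta_0^{-2}\,n\big(1+D(F)^2/m\big).$$

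If such a set has $M<D(F)^2\le2M$, then the following event $E_M$ occurs: some nonempty $F$ has $D(F)^2>M$, and has $\lambda_b(F)\le\ell:=4A\eta_0^{-2}n(1+M/m)$ for $q$ values of $b$.

For fixed $F$, the variables $D(F),\lambda_1(F),\dots,\lambda_B(F)$ are independent. A union bound, using (3), Lemma 1 and $\binom fk\le(ef/k)^k$, gives
$$\Pr[E_M]\le C_1e^{-M/4}\sum_{k\ge1}\Big(\frac{e^{3/2}f}k\Big)^k\Big(\frac{C_0\ell}k\Big)^{qk/2}=C_1e^{-M/4}\sum_{k\ge1}\Big(\frac Sk\Big)^{sk},$$
where
$$S=\big(e^{3/2}f(C_0\ell)^{q/2}\big)^{1/s}=C_2\,m\tau^{1/s}(1+M/m)^{1-1/s}.$$
The last sum is at most $(\sum_kS^k/k!)^s\le e^{sS}$. Moreover,
$$\frac SM\le C_2\left[\frac{m\tau^{1/s}}M+\Big(\frac{m\tau}M\Big)^{1/s}\right].$$
Since $\tau\le T$, a large enough $C$ ensures $sS\le M/8$ for all $M\ge M_0:=Cm\tau^{1/s}$. For these $M$ we have $\Pr[E_M]\le C_1e^{-M/8}$. Also $M_0=C(fn^{q/2})^{1/s}\ge C$, so for large $C$ the sum of these probabilities over $M=M_0,2M_0,4M_0,\dots$ is at most $\delta/2$. $\square$

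**Theorem 1** *If $n\to\infty$ and $\tau\to0$, then $\varepsilon(\hat F)\to0$ and $\|\hat w-\beta\|\to0$ in probability.*

**Proof:** Since $r$ is fixed and $n\to\infty$, we have $w^b_{F^*}\to\beta$. Each $w^b_{F^*}$ is independent of its hold-out set, so $\hat\varepsilon(\hat F)\le\hat\varepsilon(F^*)=\sigma^2+o_P(1)$.

Passing to subsequences, we may assume that $n/m\to0$ or $f/m\to0$. In the first case Lemma 2 gives $D(\hat F)=o_P(\sqrt m)$, and (2) yields
$$\hat\varepsilon(\hat F)\ge(1-o_P(1))\big(\sigma^2+\varepsilon(\hat F)\big). \tag{5}$$
In the second case (5) follows from (G1), applied to the rows of $[X,\xi/\sigma]$ outside each $I_b$. Thus $\varepsilon(\hat F)\to0$.

In particular $F^*\subseteq\hat F$ with high probability, and then $\|y-X\hat w\|\le\|\xi\|$. Applying (2) or (G1) to $\hat w$ in the same way proves the second claim. $\square$

### A matching lower bound

**Theorem 2** *Suppose $B\rho$ is not an integer. For every $\delta>0$ there are $T,c,m_0>0$ such that, whenever $m\ge m_0$ and $T\le\tau\le2T$, with probability at least $1-\delta$ both $\varepsilon(\hat F)\ge c$ and $\|\hat w-\beta\|^2\ge c$.*

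The assumption always holds for $B=1$.

**Proof:** Let $\nu=q/B-\rho\in(0,\sigma^2]$. Let $\eta\le\min(\eta_0,\nu/20)$ be a small constant, to be fixed below, and put $k=\lceil m/\eta^2\rceil$. We exhibit $k$ irrelevant features that score better than the target.

*Choosing the features.* Call a block $b\in\{0,\dots,B\}$ *constrained* if $1\le b\le q$ or $|I_b|>\eta m/B$. The other blocks contain at most $\eta m$ examples in total. Call an irrelevant feature $j$ a *decoy* if, for every constrained $b$,
$$t_j^b:=\sqrt m\,\frac{x_j^b\cdot y^b}{\|y^b\|^2}\in[1-\eta,1+\eta].$$

By (G3), with probability at least $1-\delta/2$ we have $\|y^b\|\ge c_\delta\sqrt{|I_b|}$ for all $b$. With high probability, also $\|y\|\le2\sqrt m$. Given such a $y$, the constraint for block $b$ asks a standard normal variable to fall in a subinterval of $[0,3]$ of length $2\eta\|y^b\|/\sqrt m$. Thus the irrelevant features are decoys independently, each with probability at least $c_1(n/m)^{q/2}$, where $c_1$ depends only on $\eta,\delta,B$.

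Take $T\ge2r$ large enough that the expected number of decoys, which is at least $c_1\tau m/2$, exceeds $2k$. With high probability there are at least $k$ decoys. Let $F$ consist of the first $k$.

*Their score.* Condition on $y$ and all the $t_j^b$. Padding each $y^b$ with zeros, we have
$$X_F=\frac1{\sqrt m}\sum_{b\text{ constrained}}y^b(t^b)^T+N,$$
where the columns of $N$ are independent standard Gaussians on the orthogonal complement of the constrained $y^b$.

Let $y'$ be the sum of the constrained $y^b$, and put $\bar w=\sqrt m\,\mathbf 1/k$, so that $\|\bar w\|\le\eta$. With high probability,
$$\|X_F\|\le6\sqrt k,\qquad \|X_F\bar w-y'\|\le4\eta\sqrt m,\qquad \|y-y'\|^2\le2\eta m. \tag{6}$$

For a constrained training set $b$, the equation $X_F^bw=y^b$ says that $t^b\cdot w=\sqrt m$ and $N^bw=0$. Hence $w_F^b=\sqrt m\,\Pi t^b/\|\Pi t^b\|^2$, where $\Pi$ projects onto $\ker N^b$. This kernel is a uniformly random subspace of codimension $n-1\le\eta^2k$. With high probability, therefore, $\|t^b-\Pi t^b\|\le2\eta\|t^b\|$, and so $\|\Pi t^b-\mathbf 1\|\le4\eta\sqrt k$. Consequently
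$$\|w_F^b-\bar w\|=\sqrt m\,\frac{\|\Pi t^b-\mathbf 1\|}{\|\Pi t^b\|\,\|\mathbf 1\|}\le7\eta\sqrt{m/k}.$$
By (6) and $m-n\ge m/4$, this split has hold-out error at most $C\eta$.

For an unconstrained training set $b$, the matrix $X_F^b$ is standard Gaussian, so $\lambda_b(F)\ge k/4$ with high probability. By (4) and (6), $\|X_Fw_F^b\|\le12\|y^b\|\le C\sqrt{\eta m}$. Since $n\le\eta m$ here, this split has hold-out error at most $1+C\sqrt\eta$.

These constants $C$ are absolute, and at least $q$ training sets are constrained. We can therefore fix $\eta$, depending only on $B$ and $\rho$, so that
$$\hat\varepsilon(\hat F)\le\hat\varepsilon(F)\le1-q/B+C\sqrt\eta\le\sigma^2-\nu/2. \tag{7}$$

*No accurate hypothesis scores this well.* Let $I$ be the whole sample or the complement of a training set. We claim that, outside an event of probability $\delta/4+o(1)$, every $w$ supported on $\hat F$ has root mean squared error on $I$ at least
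$$\sqrt{\sigma^2-\nu/10}-C'\|w-\beta\|. \tag{8}$$
If $Bn\le\eta m$, keep only the rows in $I_0$. There $\|\xi^0\|^2\ge(\sigma^2-2\eta)m$, and Lemma 2 with (7) gives $\|X^0_{\hat F\cup F^*}\|\le C'\sqrt m$. If $Bn>\eta m$, then $\tau\le2T$ implies $f=O(m)$, so $\|X\|=O(\sqrt m)$ by (G1), while the noise on $I$ has mean square $\sigma^2+o_P(1)$. In both cases the triangle inequality proves the claim.

By (7), some split $b$ has hold-out error at most $\sigma^2-\nu/2$. Then (8) bounds $\|w_{\hat F}^b-\beta\|$ below by a positive constant, which proves the claim about $\varepsilon(\hat F)$.

If $\hat F$ omits a relevant feature, the claim about $\hat w$ is immediate. Otherwise $w^b_{\hat F}$ has training residual at most $\|\xi^b\|$, so with high probability
$$\|y-X\hat w\|^2\le\|\xi^b\|^2+(m-n)(\sigma^2-\nu/2)\le m(\sigma^2-\nu/9).$$
Applying (8) to the whole sample finishes the proof. $\square$

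### Exact error of the wrapper

Now suppose $\rho>1-1/B$, so that $q=B$. This again includes every problem with $B=1$.

For $n\ge r+1$, put $Z^b=[X_{F^*}^b,\ \xi^b/\sigma]$, and let $u_*^b\in\mathbb R^n$ be the shortest solution of $(Z^b)^Tu=(\beta_{F^*},0)$. Define $\chi_b=\sqrt\rho/\|u_*^b\|$. By (G2), the $\chi_b^2$ are independent chi-squared variables with $n-r$ degrees of freedom.

**Theorem 3** *Let $\rho>1-1/B$ and $n\ge r+1$, where $n$ may be fixed or growing. If $\tau\to0$ and $\tau^2m/n\to\infty$, then*
$$\varepsilon(\hat F)=(1+o_P(1))\;c_B\,\frac{\sigma^2f}m\prod_{b=1}^B\frac{\sigma\chi_b}{\sqrt{\rho m}},\qquad c_B=\frac{2(B+1)B^{B/2}\,\Gamma\big(\frac{B+3}2\big)}{\sqrt\pi\,\Gamma\big(\frac B2+2\big)}.$$
*In particular, for STANDARD-WRAP with $m\ll f\ll m^{3/2}/\sqrt n$,*
$$\varepsilon(\hat F)=(1+o_P(1))\,\frac{16}{3\pi}\,\frac{\sigma^3\chi_1}{\|\beta\|}\,\frac f{m^{3/2}}.$$

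We prepare for the proof with a uniform bound on what the irrelevant features can contribute to the score. Let $z=(X^0)^T\xi^0/\|\xi^0\|$. This is a standard Gaussian vector, independent of $\xi^0$ and of the training data. For $u=(u^1,\dots,u^B)\in(\mathbb R^n)^B$ and $j\notin F^*$, define
$$\phi_j(u)=2z_j\sum_bx_j^b\cdot u^b-\sum_b(x_j^b\cdot u^b)^2=Bz_j^2-\sum_b(x_j^b\cdot u^b-z_j)^2 .$$
Put $p(u)=\prod_b\|u^b\|^{-1}$. The vector $(x_j^b\cdot u^b)_b$ has density at most $(2\pi)^{-B/2}p(u)$, so
$$E\,\phi_j(u)_+\le\kappa\,p(u),\qquad\kappa:=(2\pi)^{-B/2}E\int_{\mathbb R^B}(Bz_j^2-\|x\|^2)_+\,dx=\frac{B\,c_B}{B+1}. \tag{9}$$
The last equality uses $\int(R^2-\|x\|^2)_+dx=\pi^{B/2}R^{B+2}/\Gamma(\frac B2+2)$ and $E|z_j|^{B+2}=2^{B/2+1}\Gamma(\frac{B+3}2)/\sqrt\pi$.

As $\min_b\|u^b\|\to\infty$, dominated convergence shows that
$$E\,\phi_j(u)_+\sim\kappa\,p(u),\qquad \Pr[\phi_j(u)>0]\asymp p(u),\qquad E\big[(1+z_j^4)\mathbf 1_{\phi_j(u)>0}\big]=O(p(u)). \tag{10}$$

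**Lemma 3** *If $L=\log(f/n)\to\infty$, then with probability tending to one, all $u$ satisfy*
$$\sum_{j\notin F^*}\phi_j(u)_+\le(1+2/L)\,\kappa f\,p(u)+CnL^3 .$$

**Proof:** We use two published results.

1. Any $k$ polynomials of degree at most two in $d\le k$ variables have at most $(Ck/d)^d$ sign patterns [Warren, 1968, Pollack and Roy, 1993].
2. Take $k$ i.i.d. points and a class of sets with growth function $\mathcal S$. With probability at least $1-\delta$, the number $K$ of points in each set $A$ of the class satisfies $K\le k\Pr[A]+2\sqrt{K\log(4\mathcal S(2k)/\delta)}$ [Boucheron et al., 2005, Theorem 5.1].

Apply these to the points $(x_j^1,\dots,x_j^B,z_j)$ and the sets $\{\phi_j(u)>a\}$, with $\delta=e^{-L}$. Membership is decided by a quadratic in the $Bn+1$ variables $(u,a)$, so the logarithm above is at most $CnL$. Using $2\sqrt{K\cdot CnL}\le K/L+CnL^2$, we obtain for all $u$ and $a$
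$$\#\{j:\phi_j(u)>a\}\le(1+2/L)\big(f\Pr[\phi_j(u)>a]+CnL^2\big).$$
Integrate over $0\le a\le2BL$ and use (9). The range $a>2BL$ contributes at most $B\sum_j(z_j^2-2L)_+$, whatever $u$ is. This has expectation at most $2Bfe^{-L}=2Bn$, so Markov's inequality completes the proof. $\square$

**Proof of Theorem 3:** All asymptotic notation in this proof is in probability. The assumptions imply $n/m=o(\tau^2)$ and $f/n\to\infty$. By (G2), $\|u_*^b\|\asymp n^{-1/2}$ and $\|(Z^b)^+\|=O(n^{-1/2})$. Put
$$\theta=\frac{\|\xi^0\|}v=(1+o(1))\frac\sigma{\sqrt m},\qquad g=\kappa f\theta^2\,p(u_*/\theta)\asymp\tau .$$
Write $\Delta^b=w_F^b-\beta$. We must show that $\sum_b\|\Delta^b\|^2=(B+1+o(1))g$ at $F=\hat F$.

Minimizing $\hat\varepsilon(F)$ is the same as minimizing $\Psi(F)=B\big((m-n)\hat\varepsilon(F)-\|\xi^0\|^2\big)/v$. Expanding the squares, with $b$ and $b'$ ranging over $1,\dots,B$,
$$\Psi(F)=\sum_b\Big(\frac{\|X^0\Delta^b\|^2}v-2\theta\,z\cdot\Delta^b\Big)+\frac1v\sum_{b\ne b'}\|\xi^{b'}-X^{b'}\Delta^b\|^2. \tag{11}$$

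*Step 1: some set has $\Psi\le-g+o(\tau)$.* Let $J=\{j\notin F^*:\phi_j(u_*/\theta)>0\}$, and put $k=|J|$ and $F=F^*\cup J$. Given $\xi^0$ and the $Z^b$, the irrelevant features are i.i.d. Also $\|u_*^b\|/\theta\to\infty$ and $fp(u_*/\theta)\asymp\tau m\to\infty$. So (10) and Chebyshev's inequality give
$$k\asymp\tau m,\qquad\|z_F\|^2=O(\tau m),\qquad\theta^2\sum_{j\in J}\phi_j(u_*/\theta)=g+o(\tau).$$

The restriction of $(X^b)^Tu_*^b$ to $F$ equals $\beta+h^b$, with $h^b$ supported on $J$. For $j\in J$ we have $\sum_b(h_j^b)^2\le4B\theta^2z_j^2$. Hence
$$\|h^b\|^2=O(\tau),\qquad\sum_b\big(\|h^b\|^2-2\theta\,z\cdot h^b\big)=-g+o(\tau). \tag{12}$$

We next show that the learner's output is close to $\beta+h^b$. Condition further on $z$ and all the products $x_j^b\cdot u_*^b$, which determine $J$. Then
$$X_J^b=\frac{u_*^b(h^b)^T}{\|u_*^b\|^2}+N^b,\qquad X_F^0=\frac{\xi^0z_F^T}{\|\xi^0\|}+N^0,$$
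where the columns of $N^b$ and $N^0$ are independent standard Gaussians orthogonal to $u_*^b$ and $\xi^0$ respectively. Since $n\ll k\ll m$, (G1) gives
$$\|X_F^b\|=O(\sqrt k),\qquad\|X_F^0\|\le(1+o(1))\sqrt v. \tag{13}$$

Put $d_1=-\|h^b\|^2\beta/\rho$, and consider the residual
$$y^b-X^b(\beta+h^b+d_1)=\xi^b-X^bh^b-X^bd_1 .$$
Its inner product with $u_*^b$ is $0-\|h^b\|^2+\|h^b\|^2=0$. Its norm is $O(\sqrt n)$, because $\|N^bh^b\|=O(\sqrt{n\tau})$.

By (G1), $N^b$ maps the orthogonal complement of $h^b$ in $\mathbb R^J$ onto the orthogonal complement of $u_*^b$, with least singular value at least $\sqrt k/2$ with high probability. So the residual equals $X^bd_2$ for some $d_2$ supported on $J$ with $\|d_2\|=O(\sqrt{n/k})$.

Thus $\beta+h^b+d_1+d_2$ fits training set $b$ exactly. The hypothesis $w_F^b$ is its projection onto the row space of $X_F^b$, and that row space contains $\beta+h^b$. It follows that
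$$\|\Delta^b-h^b\|\le\|d_1+d_2\|=O\Big(\tau+\sqrt{\tfrac n{\tau m}}\Big)=o(\sqrt\tau).$$
By (13), the last term of (11) is $O((n+k\tau)/m)=o(\tau)$. Combining this with (12), (13) and $\theta\|z_F\|=O(\sqrt\tau)$ gives
$$\Psi(\hat F)\le\Psi(F)\le-g+o(\tau). \tag{14}$$

*Step 2: the form of the winning hypotheses.* From now on $\Delta^b$ and $w^b$ refer to $\hat F$, and $Q=\sum_b\|\Delta^b\|^2$. By (14), $\hat\varepsilon(\hat F)\le\sigma^2+o(1)$. Lemma 2 gives $D(\hat F)=o(\sqrt m)$, so (5) holds. Therefore $Q=o(1)$, $F^*\subseteq\hat F$ with high probability, and
$$\Psi(\hat F)\ge(1-o(1))Q-2\theta\sum_bz\cdot\Delta^b. \tag{15}$$

Let $\hat u^b=\big(X_{\hat F}^b(X_{\hat F}^b)^T\big)^+y^b$. Then $w_j^b=x_j^b\cdot\hat u^b$ for $j\in\hat F$, and $\hat u^b\cdot y^b=\|w^b\|^2$. When $F^*\subseteq\hat F$, these identities give
$$(Z^b)^T\hat u^b=\big(w^b_{F^*},\ w^b\cdot\Delta^b/\sigma\big). \tag{16}$$
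The right side is $(\beta_{F^*},0)+o(1)$. Applying $((Z^b)^T)^+$ to both sides shows that $\|\hat u^b\|\ge(1-o(1))\|u_*^b\|$.

*Step 3: determining $Q$.* Fix $t>0$. Apply Lemma 3 to $u=\hat u/(t\theta)$ and multiply by $t\theta^2$. For $j\in\hat F\setminus F^*$,
$$t\theta^2\phi_j(u)=2\theta z_j\sum_b\Delta_j^b-\frac1t\sum_b(\Delta_j^b)^2 .$$
By Step 2, $t\theta^2\kappa fp(u)\le(1+o(1))t^{B+1}g$. Since $L=O(\log(m/n))$, the remainder $\theta^2nL^3$ is $o(\sqrt{n/m})=o(\tau)$. The relevant coordinates contribute $o(m^{-1/2})=o(\tau)$ to $\theta z\cdot\Delta^b$. Hence
$$2\theta\sum_bz\cdot\Delta^b\le Q/t+t^{B+1}g+o(\tau).$$
Together with (14) and (15), this gives
$$\big(1-1/t-o(1)\big)\,Q/g\le t^{B+1}-1+o(1).$$
So $t(t^{B+1}-1)/(t-1)$ is an asymptotic upper bound on $Q/g$ when $t>1$, and an asymptotic lower bound when $t<1$. Letting $t\to1$ from both sides shows that $Q/g\to B+1$. $\square$

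The leading term in Theorem 3 is stochastically *increasing* in $n$, so it is smallest at $n=r+1$. No smaller training set can work. Indeed, (16) holds for any $n$ and any set containing $F^*$. If $n\le r$, the range of $(Z^b)^T$ is a random proper subspace of $\mathbb R^{r+1}$. Its distance from $(\beta_{F^*},0)$ is almost surely positive and does not depend on $m$ or $f$, so the error cannot tend to zero.

At $n=r+1$, even the true feature set has an error that does not tend to zero. The wrapper thus succeeds there *because* irrelevant features are available. As Step 1 shows, the hold-out data can pick out irrelevant features that absorb the noise in the training labels.

### Sample complexity

Let $m^*(f)$ be the least $m$ for which some training size $n$ achieves $\Pr[\varepsilon(\hat F)\le\epsilon]\ge0.9$ whenever the number of features is at most $f$.

**Corollary** *If $B\rho$ is not an integer, then for every sufficiently small fixed $\epsilon>0$,*
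$$m^*(f)=\Theta\big(f^{2/(2+\lceil B\rho\rceil)}\big).$$
*If the ratio $n/m$ is instead held fixed, the sample complexity is $\Theta(f)$.*

**Proof:** By Theorem 1, there are $n_0$ and $\tau_0>0$ such that $n\ge n_0$ and $\tau\le\tau_0$ suffice. Taking $n=n_0$ gives $m^*=O(f^{1/s})$.

For the lower bound, take $T,c,m_0$ from Theorem 2 with $\delta=1/2$. The error is almost surely positive when there are just $r$ features, so a small enough $\epsilon<c$ excludes the finitely many pairs $(m,n)$ with $m<m_0$. Any other pair fails with $\lceil Tm(m/n)^{q/2}\rceil$ features. Success therefore requires $f<2Tm^s$.

When $n/m$ is fixed we have $\tau\asymp f/m$, and the same argument gives $\Theta(f)$. $\square$

| splitting scheme | $m^*$ |
|---|---|
| one split, fixed hold-out fraction | $\Theta(f)$ |
| one split, best hold-out fraction | $\Theta(f^{2/3})$ |
| two splits, best $n$, $\rho<1/2$ | $\Theta(f^{2/3})$ |
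| two splits, best $n$, $\rho>1/2$ | $\Theta(f^{1/2})$ |
| $B$ splits, best $n$, $B\rho\notin\mathbb Z$ | $\Theta(f^{2/(2+\lceil B\rho\rceil)})$ |

By Theorems 1 and 2, retraining on all the data leaves this table unchanged.

## 4 Discussion and Conclusions

For least squares, the exponent proposed in [Ng, 1998] is not determined by the learner alone. One learner on one problem realizes $\alpha=1$, $\alpha=2/3$, and arbitrarily small positive exponents, depending on how the data are split. A small training set acts as a regularizer, because it leaves the search few large feature sets that predict anything. Further splits strengthen this effect, but only in proportion to the strength of the signal, since the search can afford to abandon a $1-\rho$ fraction of them.

Our results have several limits. Theorem 2 shows failure in a window of values of $\tau$. This locates the first point at which added features defeat the wrapper, which is what $m^*$ measures, but we have not proved that the failure persists for all larger $f$. When $B\rho$ is an integer we have only the upper bound. We assumed exact search, independent Gaussian features and squared loss, and we make no claim about classification error, for which small predictions need not be harmless. Our training sets are also disjoint, so ordinary cross-validation with more than two folds is not covered.

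Lastly, the learner's choice among hypotheses of equal training error matters. Suppose it always returned a minimizer with at most $n$ nonzero weights. A union bound in (3) over the possible supports would then give $D^2=O(n\log f)$, and the proof of Theorem 1 would give sample complexity $O(\log f)$. Hence no analysis that assumes only training error minimization can identify the wrapper's exponent at its best split.
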